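\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cp}{\mathrm{copy}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\title{Learn or Copy:\\ Agnostic Learning from Generative Models with Arbitrary Outputs}
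\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is it as hard to generate data that fools a class of tests as it is to classify as well as the best test in the class? Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala recently showed that it is, when the object being generated is one binary label. For models that generate whole documents or images the answer is no, because replaying a training example fools every test. We prove that, for models with computable likelihoods, copying is the only obstruction.

Call an output a \emph{copy} if some training example makes it more likely than each of polynomially many random replacements for that example would. Suppose that an efficient training algorithm, run on bounded reweightings of the data, fools a class $\C$ with error $\eps$ and emits copies at rate $\beta$. We turn it into an efficient learner for $\C$ with loss arbitrarily close to $\OPT/(1-\eps-\beta)$. Nothing is assumed about the class or the output space, and the factor is optimal for all $\eps$ and $\beta$ if one-way functions exist. Thus any improvement on the trivial mixture of copying and guessing yields a PAC learner. For data with bounded density relative to a samplable base measure, imitation without copying is equivalent to agnostic learning. The theorem covers models with provable copyright protection, stable samplers, and models with short outputs. Access to likelihoods is necessary: without it the theorem fails under the quadratic residuosity assumption, and every sufficiently strong average-case failure yields public-key encryption.
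\end{abstract}

\section{Introduction}

Fix a class $\C$ of functions $c:\X\to[-1,1]$, which we call \emph{tests}. There are two ways to measure a learning algorithm against $\C$. We can ask for a classifier that predicts labels as well as the best test, or for a generative model whose samples no test can tell from real data. Casacuberta et al.~\cite{source} asked which task is harder. They proved that the two are equivalent when the model is handed an input and generates a binary label for it.

The generative models that motivate this question produce far more than one bit, and for them the equivalence breaks immediately. An algorithm that outputs a random training example fools every class of moderate size \cite{arora}, including classes of pseudorandom functions. It has plainly learned nothing. The real question is therefore:
\begin{center}
\emph{Can an efficient algorithm imitate data that it can neither classify nor copy?}
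\end{center}
To answer it we need three definitions.

\paragraph{Distinguishing.}
Let $\D$ be a distribution over pairs $(x,y)\in\X\times\{\pm1\}$. For $h:\X\to[-1,1]$, write
\[
\loss(h)=\E|y-h(x)|=1-\E[y\,h(x)],\qquad \OPT=\inf_{c\in\C}\loss(c).
\]
An \emph{agnostic learner} finds an efficiently computable $h$, not necessarily in $\C$, with $\loss(h)\le\OPT+\eta$. A \emph{PAC learner} has to do so only when $\OPT=0$.

\paragraph{Imitating.}
A \emph{model} is a distribution $q$ on $\X$ that we can sample and whose probabilities $q(v)$ we can compute. Autoregressive language models are an example. A \emph{generator} $A$ maps a training set $S\in\X^n$ and a random seed $r$ to a model $q_{S,r}$. Let $G_P$ be the law of $v\sim q_{S,r}$ when $S\sim P^n$ and $r$ is random. Writing $P(c)$ for the expectation of $c$ under $P$, the \emph{imitation error} is
\[
\err(A,P)=\sup_{c\in\C}\,|G_P(c)-P(c)|.
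\]
This asks only that each test be fooled on average over training, which is weaker than the usual requirement that one trained model fool all tests.

\paragraph{Copying.}
It is not enough to forbid verbatim reproduction, since a generator could change a field that the tests ignore. We ask instead whether the output picks one of the training examples out of a lineup. Let $S^{i\leftarrow w}$ denote $S$ with its $i$th entry replaced by $w$.

\begin{definition}[Copy Rate]\label{def:copy}
Draw $S\sim P^n$, a seed $r$, an output $v\sim q_{S,r}$, and independent \emph{decoys} $w_1,\dots,w_m\sim P$. The output is a \emph{copy} if there is an $i\in[n]$ with
\[
q_{S,r}(v)>\max_{j\in[m]}\,q_{S^{i\leftarrow w_j},r}(v).
\]
The \emph{copy rate} $\cp_m(A,P)$ is the probability of this event.
\end{definition}

A larger lineup makes the definition more lenient, and we allow any polynomial $m$. The copy rate is then small for models that are near access-free in the sense of Vyas, Kakade and Barak \cite{vkb}, for samplers whose output moves little when one example is deleted (after adding noise), and for all models with short outputs (Section~\ref{sec:prelim}). The notion is counterfactual. It counts paraphrases as copies, and it also counts an output that depends on an example through a hash or through chaotic training dynamics.

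\subsection{Main Result}

Say that $P$ is \emph{$B$-dense} in $\nu$ if $P(E)\le B\,\nu(E)$ for every event $E$.

\begin{theorem}[Learn or Copy]\label{thm:main}
Let $\C$ be any class and $\D$ any labeled distribution, with marginal $\nu$ on $\X$. Let $\eta,\delta\in(0,1)$, $\theta\in[0,1)$ and $m\in\mathbb{N}$. Suppose that a generator $A$ with sample size $n$ and running time $t$ satisfies
\[
\err(A,P)+\cp_m(A,P)\le\theta
\]
for every $P$ that is $(5/\eta)$-dense in $\nu$. Then Algorithm~\ref{alg:boost}, given $A$ and samples from $\D$, outputs with probability at least $1-\delta$ a classifier $h$ with
\[
\loss(h)\le\frac{\OPT+\eta}{1-\theta}.
\]
Its expected running time, and the time to evaluate $h$, are $\poly(n,m,t,1/\eta,\log(1/\delta))$.
\end{theorem}

The reduction uses $A$ as a black box and never evaluates a test. The generator never sees a label: it is trained only on subsamples of the real inputs.

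The value $\theta=1$ is attainable without any learning. Replay a training example with probability $\beta$, and otherwise make a fixed guess on which all tests have mean zero. This has copy rate at most $\beta$ and error at most $1-\beta$. By Theorem~\ref{thm:main}, \emph{any} constant improvement on this tradeoff yields a PAC learner with arbitrarily small error. For instance, an accurate generator that copies only $99\%$ of its outputs is enough. The whole curve is tight.

\begin{theorem}[Optimality, Informal]\label{thm:tight-informal}
If one-way functions exist, then the factor $1/(1-\theta)$ cannot be improved for any $\theta<1$, however $\theta$ is divided between imitation error and copy rate.
\end{theorem}

There is also a converse. Let $\mu$ be a base distribution that can be sampled in time $\poly(d)$, where $d$ is a size parameter. It could be uniform, or the output law of a pretrained model. Call $\C$ \emph{$\gamma$-learnable over $\mu$} if an algorithm running in time $\poly(d,B,1/\eta,1/\delta)$ achieves loss $\gamma\cdot\OPT+\eta$ with probability $1-\delta$ whenever the marginal is $B$-dense in $\mu$. Call $\C$ \emph{$\theta$-imitable over $\mu$} if a generator that is given $B$ and $\eta$, with $n,t,m\le\poly(d,B,1/\eta)$, achieves $\err+\cp_m\le\theta+\eta$ on every distribution that is $B$-dense in $\mu$.

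\begin{theorem}[Equivalence]\label{thm:equiv}
Let $\C$ be any class, $\mu$ any efficiently samplable distribution, and $\theta\in[0,1)$ and $\gamma\ge1$ constants.
\begin{itemize}
\item If $\C$ is $\theta$-imitable over $\mu$, then it is $1/(1-\theta)$-learnable over $\mu$.
\item If $\C$ is $\gamma$-learnable over $\mu$, then it is $2(1-1/\gamma)$-imitable over $\mu$.
\end{itemize}
In particular, imitation without copying ($\theta=0$) is equivalent to agnostic learning ($\gamma=1$).
\end{theorem}

The second item adapts the boosting proof of the dense model theorem \cite{rttv,ttv}. The first is the new direction. A version with prompts (Theorem~\ref{thm:prompt}) shows that a conditional generator that does not copy can be used to learn pairwise preferences as well as the best reward function in $\C$. Its case of two possible responses is the implication from multiaccuracy algorithms to agnostic learning.

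Finally, we examine models that can be sampled but whose likelihoods are hard to compute.

\begin{theorem}[Hidden Likelihoods, Informal]\label{thm:crypto-informal}
Under the quadratic residuosity assumption, such a model can imitate an unlearnable test perfectly and almost never copy. Conversely, a sufficiently accurate and rarely copying sampler for a problem that is hard on average yields public-key encryption.
\end{theorem}

\subsection{Why Long Outputs Are Harder}

The reduction of \cite{source} aggregates its models pointwise. At each input, all of them are distributions on the same two labels, so an online learner can compare and average them. With long outputs, two runs on the same distribution may have disjoint supports even though neither copies. For example, a generator can hash each example to a string, take the coordinatewise majority over a large training set, and write it in a field that the tests ignore. No single example is responsible for this string, but it changes from run to run. Comparing independent runs is then useless.

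We compare runs that share a seed and differ in one example. Once copies are removed, all such runs are dominated by one distribution that we can sample, so pointwise comparisons become meaningful again.

\paragraph{A Guiding Example.}
Let $\C$ be the parities on $\{0,1\}^{d+1}$. For a secret $s$, let $P_s$ be the law of $(a,\langle a,s\rangle\oplus e)$, where $a$ is uniform and $e$ is a bit with mean $\rho<1/2$. The learning parity with noise (LPN) assumption says that, for random $s$, polynomially many samples of $P_s$ look uniform to efficient algorithms.

Outputting a uniform string copies nothing and has error $1-2\rho$. Replaying an example has no error and almost always copies. A cleverer generator outputs the sum of three training examples. This string almost never occurs in the training set, and it has correlation $(1-2\rho)^3$ with the hidden parity. However, it is almost always a copy, because replacing one of the three summands destroys it. Corollary~\ref{cor:lpn} shows that no other trick does better: under LPN, every efficient generator has $\err+\cp_m\ge1-2\rho-o(1)$ on some noisy parity distribution.

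\subsection{Algorithm Overview}

\paragraph{Step 1: Influence Features.}
Given samples from two distributions $P$ and $Q$, Algorithm~\ref{alg:feature} builds a training set with one empty slot and generates an output $v$. It scores a point $x$ by how likely $v$ becomes when $x$ fills the slot. The score is set to zero if $v$ would then be a copy.

\begin{algorithm}[h]
\caption{Drawing an Influence Feature for $(P,Q)$}\label{alg:feature}
\begin{enumerate}
\item Draw a seed $r$, and write $q_S$ for $q_{S,r}$. Draw $w_1,\dots,w_m\sim P$ and $w_{m+1},\dots,w_{2m}\sim Q$. For any $S\in\X^n$, define the \emph{original part} of $q_S$ by
\[
o_S(v)=q_S(v)\cdot\one\Bigl[\,q_S(v)\le\max_{j\in[2m]}q_{S^{k\leftarrow w_j}}(v)\ \text{ for all }k\in[n]\,\Bigr].
\]
\item Draw $i\in[n]$ uniformly, $T_1,\dots,T_{i-1}\sim P$ and $T_{i+1},\dots,T_n\sim Q$. Let $T[x]$ be this training set with $x$ in slot $i$.
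\item Draw $J\in[2m]$ uniformly and $v\sim q_{T[w_J]}$.
\item Return the function $\displaystyle\phi(x)=o_{T[x]}(v)\Big/\sum_{j=1}^{2m}q_{T[w_j]}(v)$.
\end{enumerate}
\end{algorithm}

Write $\Adv_f(P,Q)=P(f)-Q(f)$. The following inequality is the core of the paper.

\begin{theorem}[Transfer]\label{thm:transfer}
For every generator $A$, all distributions $P,Q$ and every $m$, the feature $\phi$ takes values in $[0,1]$ and
\[
\|G_P-G_Q\|_1\le\cp_m(A,P)+\cp_m(A,Q)+2mn\cdot\E_\phi\bigl|\Adv_\phi(P,Q)\bigr|.
\]
\end{theorem}

On the left is a \emph{statistical} distance between outputs. On the right is the advantage of an \emph{efficient} test on inputs. So if $P$ and $Q$ are computationally indistinguishable, then even an unbounded observer can tell the outputs apart only through their copies.

\paragraph{Step 2: Boosting.}
Let $P$ and $Q$ be the positive and negative examples under the current weights of a booster. If some test separates them by noticeably more than $2\theta$, then Theorem~\ref{thm:transfer} supplies a feature with inverse-polynomial advantage. Algorithm~\ref{alg:boost} adds such features until none can be found. The factor $2mn$ affects only the number of rounds, so the final loss depends only on $\theta$.

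\subsection{Related Work}

\paragraph{Imitation and Learning.}
Agnostic learning implies multiaccuracy \cite{ttv,hkrr}, and \cite{source} proves the converse. That reduction is stronger than ours within the binary setting in two respects: it tolerates an adversarial oracle, and its number of calls does not depend on $n$. Ours reruns a fixed algorithm, including at prediction time, but applies to any output space. Gupta, Hardt, Roth and Ullman \cite{ghru} showed that query release and agnostic learning have polynomially related statistical query complexity, by reductions that do not preserve running time.

\paragraph{Memorization.}
Feldman \cite{fel20} and Brown et al.~\cite{brown} give tasks for which memorization is statistically necessary. Computational results of this kind go back to the hardness of private synthetic data \cite{dnrrv,uv}, which builds data out of unforgeable signatures. Risteski and Vuong \cite{rv} construct Ising models on which efficient learners must memorize or hallucinate. These results concern specially constructed distributions. Theorem~\ref{thm:main} derives copying from \emph{any} hardness of learning, even for problems such as LPN where new valid examples are easy to forge. Signatures also explain why a converse needs an assumption such as density, since verifying them is easy and producing them is not. Definition~\ref{def:copy} combines counterfactual dependence on one example \cite{fel20,vkb} with ranking among random decoys, as in the exposure metric of \cite{carlini}.

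\paragraph{Techniques.}
Hybrid arguments over a training set were used by Vadhan \cite{vadhan} and by Kothari and Livni \cite{kl} to turn refutation into learning. There the algorithm outputs one bit. Here it outputs a long string, and the test that reads the string is unknown. The new step is to remove copies in a way that makes this string usable. Our features are a black-box relative of the Fisher kernel of Jaakkola and Haussler \cite{jh}. The booster follows the potential-based agnostic boosters of Kalai and Kanade \cite{kk} and Feldman \cite{fel10}; we include its analysis for completeness. Section~\ref{sec:hidden} uses the rerandomization of Goldwasser and Micali \cite{gm}, an idea that also separates privacy from replicability \cite{bun}. It publishes labeled examples as a public key, as in Rothblum \cite{rothblum}.

\section{Preliminaries}\label{sec:prelim}

We take $\X$ to be countable and write $\|P-Q\|_1=\sum_v|P(v)-Q(v)|$. For models with densities, replace sums by integrals and count arithmetic operations. A generator \emph{runs in time $t$} if drawing the seed, training, sampling from the model and computing one probability each take time at most $t$, on every training set. An influence feature can then be evaluated with $O(mn)$ runs of the generator.

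Any sampler can be regarded as a generator by moving its coins into the seed. The model is then a point mass, whose probabilities are trivial to compute. In this case an output is a copy if, for some slot, every decoy changes the output while the coins are held fixed.

The next lemma gives a convenient way to bound the copy rate.

\begin{lemma}\label{lem:safe}
Suppose that for each $i\in[n]$ there is a distribution $\pi_i$, which may depend on $r$ and on all training examples except $S_i$, such that
\[
\Pr\bigl[\,q_{S,r}(v)>K\pi_i(v)\text{ for some }i\,\bigr]\le\beta
\]
when $S\sim P^n$ and $v\sim q_{S,r}$. Then $\cp_m(A,P)\le\beta+nK/(m+1)$.
\end{lemma}

\begin{proof}
Fix $i$, the seed, and the other training examples. Let $E_v$ be the event that $q_{S,r}(v)>\max_j q_{S^{i\leftarrow w_j},r}(v)$. For fixed $v$, the $m+1$ numbers being compared are i.i.d., so $\Pr[E_v]\le1/(m+1)$. The probability that the generated $v$ satisfies both $E_v$ and $q_{S,r}(v)\le K\pi_i(v)$ is
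\[
\sum_v\E\Bigl[q_{S,r}(v)\,\one[q_{S,r}(v)\le K\pi_i(v)]\,\one[E_v]\Bigr]\le\sum_vK\pi_i(v)\Pr[E_v]\le\frac{K}{m+1}.
\]
Take a union bound over $i$.
\end{proof}

The distributions $\pi_i$ need not be efficiently computable.

\begin{example}[Copyright Protection]
A model is \emph{$k$-near access-free} under max-divergence \cite{vkb} if each output is at most $2^k$ times as likely as under a safe model trained without the protected item. If every training example is protected, and its safe model is trained on the other examples, then $\cp_m\le n2^k/(m+1)$. The learner in Theorem~\ref{thm:main} then runs in time polynomial in $2^k$.
\end{example}

\begin{example}[Few Possible Outputs]\label{ex:few}
Suppose that the seed determines a set of at most $K$ possible outputs. Taking $\pi_i$ uniform on this set gives $\cp_m\le nK/(m+1)$. This covers a label or a token for a given prompt, and selection from a pool of fresh candidates.
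\end{example}

\begin{example}[Stable Samplers]
Let a sampler output $g(S,r)\in\R^d$, and let all tests be $\Lambda$-Lipschitz. Suppose that, with probability $1-\beta$, no deletion of a single example moves $g(S,r)$ by more than $\sigma$ in Euclidean norm. Use the model $N(g(S,r),\sigma^2I)$, which adds at most $\Lambda\sigma\sqrt d$ to the imitation error. Let $\pi_i$ be the same model with example $i$ deleted. On the stable event, $\E_{v\sim q_{S,r}}[q_{S,r}(v)/\pi_i(v)]\le e$. Markov's inequality and Lemma~\ref{lem:safe} with $K=\sqrt{e(m+1)}$ give $\cp_m\le\beta+4n/\sqrt m$. The likelihoods of the original sampler are not needed.
\end{example}

\section{Upper Bounds}

\subsection{From Statistical to Computational Distance}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For $0\le i\le n$, let $H_i(v)=\E[o_S(v)]$. The expectation is over the seed, the $2m$ decoys, and an independent training set $S$ whose first $i$ entries come from $P$ and whose other entries come from $Q$.

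\emph{Endpoints.} Since $0\le o_S\le q_S$, we have $0\le H_n\le G_P$. Hence $\|G_P-H_n\|_1$ is the probability that an output $v\sim q_S$, with $S\sim P^n$, fails the condition in the definition of $o_S$. If it fails, then some training example beats all $2m$ decoys, and in particular the $m$ decoys drawn from $P$. The same reasoning applies to $Q$. Therefore
\begin{equation}\label{eq:ends}
\|G_P-H_n\|_1\le\cp_m(A,P),\qquad\|G_Q-H_0\|_1\le\cp_m(A,Q).
\end{equation}

\emph{Domination.} Fix $i$, the seed, the decoys and $T$ as in Algorithm~\ref{alg:feature}, and put $Z(v)=\sum_{j=1}^{2m}q_{T[w_j]}(v)$. Replacing slot $i$ of $T[x]$ by $w_j$ gives $T[w_j]$, whatever $x$ is. So the condition for $k=i$ in the definition of $o_{T[x]}$ implies
\[
0\le o_{T[x]}(v)\le\max_j q_{T[w_j]}(v)\le Z(v)\qquad\text{for all }x,v.
\]
We may thus write $o_{T[x]}(v)=Z(v)\,\phi_v(x)$ with $\phi_v(x)\in[0,1]$, setting $\phi_v=0$ if $Z(v)=0$. The algorithm draws $v$ with probability $Z(v)/(2m)$ and returns $\phi_v$.

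\emph{Hybrids.} The functions $H_i$ and $H_{i-1}$ differ only in the law of slot $i$, so
\[
H_i(v)-H_{i-1}(v)=\E_{r,w,T}\bigl[Z(v)\,\Adv_{\phi_v}(P,Q)\bigr].
\]
Taking absolute values and summing over $v$ gives
\[
\|H_i-H_{i-1}\|_1\le\E_{r,w,T}\sum_vZ(v)\,|\Adv_{\phi_v}(P,Q)|=2m\,\E\bigl[\,|\Adv_\phi(P,Q)|\;\big|\;i\,\bigr].
\]
Since $i$ is uniform, summing over $i$ yields $\|H_n-H_0\|_1\le2mn\,\E|\Adv_\phi(P,Q)|$. Combine this with \eqref{eq:ends}.
\end{proof}

It matters that copies of \emph{all} examples are removed before the hybrid argument begins. Removing copies of example $i$ separately in step $i$ would charge the copy rate $n$ times, and would require a guarantee on the mixed training sets. Here it is charged only at the two endpoints.

Since $|c|\le1$, we have $\Adv_c(P,Q)\le\err(A,P)+\err(A,Q)+\|G_P-G_Q\|_1$ for every test. This gives the form that we will use.

\begin{corollary}\label{cor:weak}
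Write $\theta_P=\err(A,P)+\cp_m(A,P)$. For every $c\in\C$,
\[
\Adv_c(P,Q)\le\theta_P+\theta_Q+2mn\cdot\E_\phi|\Adv_\phi(P,Q)|.
\]
\end{corollary}

\subsection{Achieving Agnostic Learning}

The booster maintains a score $F:\X\to\R$ and predicts $\sign F$, with $\sign(0)=1$. Define the \emph{weight} of an example, the total weight, and the \emph{edge} of a function $h$ by
\[
\omega(x,y)=\min\{1,\max\{0,1-yF(x)\}\},\qquad W=\E[\omega],\qquad e(h)=\E[\omega\,y\,h(x)].
\]
Let $W_\pm=\E[\omega\,\one[y=\pm1]]$. Keep each example with probability $\omega$, and let $P$ and $Q$ be the laws of $x$ among the kept positive and kept negative examples. They are $(1/W_+)$-dense and $(1/W_-)$-dense in $\nu$, respectively.

\begin{algorithm}[h]
\caption{Learning from a Generator}\label{alg:boost}
Set $\lambda=\eta/(60mn)$, $R=\lfloor\lambda^{-2}\rfloor+1$, $s=\lceil\lambda^{-1}\ln(2R/\delta)\rceil$ and $F=0$. All estimates use fresh samples and aim for additive error $\lambda$.

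\smallskip
To \emph{try} a function $h$, estimate $e(h)$. If the estimate is at least $2\lambda$ in absolute value, add $\lambda h$ or $-\lambda h$ to $F$, according to its sign, and start the next round.

\smallskip
Repeat for at most $R$ rounds:
\begin{enumerate}
\item Try the constant function $1$ and the function $\sign F$.
\item Estimate $W$. If the estimate is at most $\eta/2$, stop.
\item Draw $s$ independent features for $(P,Q)$ by Algorithm~\ref{alg:feature}, and try each. If none causes an update, stop.
\end{enumerate}
Return $\sign F$.
\end{algorithm}

\begin{lemma}\label{lem:boost}
For every $F$ and every $h:\X\to[-1,1]$, the following hold.
\begin{enumerate}
\item[(a)] $\loss(\sign F)=W-e(\sign F)$ and $e(h)\ge W-\loss(h)$.
\item[(b)] If $W_+,W_->0$, then $\bigl|e(h)-\tfrac W2\Adv_h(P,Q)\bigr|\le|e(1)|$.
\item[(c)] Starting from $F=0$, there can be at most $\lambda^{-2}$ successive updates $F\gets F+\lambda h$ with $|h|\le1$ and $e(h)\ge\lambda$.
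\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $W-e(h)=\E[\omega\,(1-yh(x))]\le\loss(h)$. For $h=\sign F$ this is an equality, because $1-y\,\sign F(x)$ is nonzero only if $yF(x)\le0$, and then $\omega=1$.

(b) Since $e(1)=W_+-W_-$,
\[
e(h)=W_+P(h)-W_-Q(h)=\tfrac W2\bigl(P(h)-Q(h)\bigr)+\tfrac{e(1)}2\bigl(P(h)+Q(h)\bigr).
\]

(c) Let $\psi(u)$ equal $1/2-u$ for $u\le0$, $(1-u)^2/2$ for $0\le u\le1$, and $0$ for $u\ge1$. Then $\psi\ge0$, its derivative is $1$-Lipschitz, and $\psi'(yF(x))=-\omega(x,y)$. The potential $\Phi(F)=\E[\psi(yF(x))]$ starts at $1/2$, and each update gives
\[
\Phi(F+\lambda h)\le\Phi(F)-\lambda\,e(h)+\lambda^2/2\le\Phi(F)-\lambda^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $R(s+3)$ estimates. By Hoeffding's inequality, with $O(\lambda^{-2}\log(Rs/\delta))$ samples each, all are accurate except with probability $\delta/4$. Assume that they are. Then every update has edge at least $\lambda$, so the algorithm stops within $R$ rounds by Lemma~\ref{lem:boost}(c). Also, trying any function with $|e(h)|\ge3\lambda$ causes an update.

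Consider a round that gets past step 1. Then $|e(1)|\le3\lambda$ and $|e(\sign F)|\le3\lambda$, so Lemma~\ref{lem:boost}(a) gives
\begin{equation}\label{eq:lossW}
\loss(\sign F)\le W+3\lambda.
\end{equation}
If the algorithm stops in step 2, the loss is at most $\eta/2+4\lambda\le\eta$, as required. Otherwise $W\ge\eta/2-\lambda$, and
\[
W_\pm\ge(W-3\lambda)/2\ge\eta/4-2\lambda\ge\eta/5.
\]
Thus $P$ and $Q$ are $(5/\eta)$-dense in $\nu$, and the hypothesis on $A$ applies to both.

Suppose that in this round $(1-\theta)W>\loss(c)+\eta/2$ for some $c\in\C$. By Lemma~\ref{lem:boost}(a,b),
\[
\tfrac W2\Adv_c(P,Q)\ge W-\loss(c)-3\lambda.
\]
Let $X=\frac W2|\Adv_\phi(P,Q)|$ for a random feature $\phi$. Multiplying Corollary~\ref{cor:weak} by $W/2$ gives
\[
2mn\,\E[X]\ge(1-\theta)W-\loss(c)-3\lambda\ge2\eta/5,
\]
so $\E[X]\ge12\lambda$. Since $X\le1/2$, we have $X\ge6\lambda$ with probability at least $12\lambda$. In that case $|e(\phi)|\ge3\lambda$ by Lemma~\ref{lem:boost}(b). Hence the chance that none of the $s$ features causes an update is at most $(1-12\lambda)^s\le\delta/(2R)$.

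By a union bound over the rounds, except with probability $\delta/2$, the algorithm stops in step 3 only when $(1-\theta)W\le\OPT+\eta/2$. Then \eqref{eq:lossW} gives $(1-\theta)\,\loss(\sign F)\le\OPT+\eta$.

Each feature needs fewer than $n+2m$ samples from $P$ and $Q$, obtained by rejection sampling with acceptance probability at least $\eta/5$. We abort if any such sample takes more than $(5/\eta)\ln(4Rs(n+2m)/\delta)+1$ attempts, which adds at most $\delta/4$ to the failure probability. The final score is built from at most $R$ functions, each of which is a feature, a constant, or the sign of an earlier partial sum. This gives the stated time bounds.
\end{proof}

\subsection{Imitating by Learning}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For the first item, let the marginal $\nu$ be $B$-dense in $\mu$, and take $\eta<1-\theta$. Every distribution that is $(5/\eta)$-dense in $\nu$ is $(5B/\eta)$-dense in $\mu$. So Theorem~\ref{thm:main} gives $(1-\theta-\eta)\,\loss(h)\le\OPT+\eta$. As $\loss(h)\le2$, this implies $\loss(h)\le(\OPT+3\eta)/(1-\theta)$. Now rescale $\eta$.

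For the second item, let $P=g^*\mu$ with $0\le g^*\le B$, and set $\tau=\eta/12$ for $\eta\le1$. Maintain a function $g:\X\to[0,B]$, initially zero, and write $\Delta(h)=P(h)-\mu(gh)$. To \emph{try} $h$, estimate $\Delta(h)$ within $\tau$. If the estimate is at least $2\tau$ in absolute value, add $\pm\tau h$ to $g$ according to its sign, clip to $[0,B]$, and start a new round. Clipping moves $g$ toward $g^*$, so an update reduces $\mu((g^*-g)^2)$ by at least $2\tau|\Delta(h)|-\tau^2\ge\tau^2$. This quantity starts at no more than $B$, so there are at most $B/\tau^2$ updates.

In each round, first try $h=1$. If there is no update, then $|1-\mu(g)|\le3\tau$. So $Q=g\mu/\mu(g)$ is $2B$-dense in $\mu$ and can be sampled by rejection. Form a labeled distribution by choosing $y$ uniformly and drawing $x$ from $P$ if $y=1$ and from $Q$ otherwise. Its marginal is $2B$-dense, and $\loss(h)=1-\Adv_h(P,Q)/2$. Run the learner with additive error $\tau$ on this distribution and on the one with flipped labels. Try both hypotheses, and stop if neither causes an update.

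At that point both hypotheses satisfy $|\Adv_h(P,Q)|\le|\Delta(h)|+|1-\mu(g)|\le6\tau$, so both have loss at least $1-3\tau$. The guarantee of the learner gives, for every $c\in\C$,
\[
1-3\tau\le\gamma\bigl(1-|\Adv_c(P,Q)|/2\bigr)+\tau,\qquad\text{so}\qquad|\Adv_c(P,Q)|\le2(1-1/\gamma)+8\tau.
\]
Choose sample sizes and a polynomial time limit so that training fails with probability at most $\tau$. Let $n$ bound the number of samples used from $P$.

To generate, let the seed contain $K=\lceil2B\ln(1/\tau)\rceil$ fresh samples from $\mu$ and the coins needed to accept each with probability $g(x)/B$. Output the first accepted sample, or the first sample if none is accepted. After successful training, the output law is within $\tau$ of $Q$ in total variation. Hence the imitation error is at most $2(1-1/\gamma)+12\tau$. By Example~\ref{ex:few}, the copy rate is at most $\eta$ once $m\ge nK/\eta$. Rescale $\eta$.
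\end{proof}

\subsection{Generating from Prompts}

Now let examples be pairs $(u,x)$ of a prompt and a response, and let tests act on pairs. A \emph{conditional generator} outputs a model $q_{S,r}(\cdot\mid u)$ for each prompt. Among distributions that share a prompt marginal, we treat it as a generator of pairs by placing a fresh prompt in the seed. This defines its imitation error and copy rate, and Theorem~\ref{thm:transfer} applies unchanged.

A \emph{comparison} is a triple $a=(u,x_{+1},x_{-1})$, and its label $y\in\{\pm1\}$ names the preferred response. A test $c$ predicts the label by $\partial c(a)=(c(u,x_{+1})-c(u,x_{-1}))/2$. Given a distribution over labeled comparisons, a \emph{selection} is the law of $(u,x_z)$, where $z\in\{\pm1\}$ has any conditional distribution given $a$. All selections have the same prompt marginal.

\begin{theorem}[Prompts]\label{thm:prompt}
Suppose that a conditional generator has $\err+\cp_m\le\theta$ on every selection. Then in time $\poly(n,m,t,1/\eta,\log(1/\delta))$ one can learn, with probability $1-\delta$, a classifier $h$ of comparisons with
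\[
\loss(h)\le\inf_{c\in\C}\loss(\partial c)+\theta+\eta.
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:boost} on comparisons, without step 2. In step 3, draw $z\in\{\pm1\}$ with $\E[z\mid a,y]=\omega y$, let $P$ and $Q$ be the laws of $(u,x_z)$ and $(u,x_{-z})$, and try $\partial\phi$ in place of $\phi$. Both laws are selections, and $\Adv_f(P,Q)=2\E[z\,\partial f(a)]=2e(\partial f)$ for every $f$. So Corollary~\ref{cor:weak} reads
\[
e(\partial c)\le\theta+2mn\,\E|e(\partial\phi)|.
\]
If $e(\partial c)>\theta+\eta/2$ for some $c$, then $\E|e(\partial\phi)|\ge15\lambda$. Hence a feature has $|e(\partial\phi)|\ge3\lambda$ with probability at least $12\lambda$. As before, with probability $1-\delta$ the algorithm stops with $|e(\sign F)|\le3\lambda$ and $e(\partial c)\le\theta+\eta/2$ for all $c$. By Lemma~\ref{lem:boost}(a),
\[
\loss(\sign F)-\loss(\partial c)\le e(\partial c)-e(\sign F)\le\theta+\eta.\qedhere
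\]
\end{proof}

To recover the setting of \cite{source}, let $x_{\pm1}=\pm1$ and use tests of the form $x\cdot c(u)$. Selections are then arbitrary label distributions over a fixed marginal, and a multiaccuracy algorithm is a conditional generator with small error. Its copy rate is at most $2n/(m+1)$ by Example~\ref{ex:few}. This explains why no condition on copying is needed for binary labels.

\section{Lower Bounds}

\subsection{The Tradeoff Is Optimal}

We prove Theorem~\ref{thm:tight-informal}. Recall that one-way functions imply pseudorandom functions $f_\kappa:\{0,1\}^d\to\{\pm1\}$ \cite{ggm,hill}.

\begin{theorem}\label{thm:tight}
Assume that one-way functions exist. Let $\eps,\beta\ge0$ be dyadic rationals with $\theta=\eps+\beta<1$. There are a class $\C$, a samplable $\mu$, and an efficient generator with $\err\le\eps$ and $\cp_m\le\beta$ for all $m$ and all distributions on the support of $\mu$, such that $\C$ is not $\gamma$-learnable over $\mu$ for any $\gamma<1/(1-\theta)$.
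\end{theorem}

\begin{proof}
Let $\X=(\{0,1\}^d\times\{0,1\})\cup\{\bot\}$, and let $\mu$ be uniform on $\{0,1\}^d\times\{0\}$. The tests are
\[
c_\kappa(a,0)=\theta f_\kappa(a),\qquad c_\kappa(a,1)=f_\kappa(a),\qquad c_\kappa(\bot)=0.
\]
Given one example $(a,0)$, the generator returns the model with mass $\beta$ on $(a,1)$ and mass $1-\beta$ on $\bot$. The output $\bot$ is never a copy, so $\cp_m\le\beta$. The imitation error is at most $\theta-\beta=\eps$.

Label $(a,0)\sim\mu$ by $f_\kapp(a)$ for a random key $\kappa$. Then $\OPT\le1-\theta$. If the labels came from a truly random function, any hypothesis built from polynomially many examples would have expected loss $1-o(1)$. By pseudorandomness, the same holds for efficient learners here. If $\gamma(1-\theta)<1$, then a $\gamma$-learner with small constant $\eta$ and $\delta$ would have expected loss at most $\gamma(1-\theta)+\eta+2\delta<1$, a contradiction.
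\end{proof}

Polynomial dependence on the lineup size is also necessary. On a domain of size $\lfloor m/2\rfloor$, replaying a single example has error zero and copy rate at most $1/2$ by Example~\ref{ex:few}. Learning all Boolean functions on this domain takes $\Omega(m)$ examples.

\subsection{Copying Is Necessary for Natural Classes}

By Theorem~\ref{thm:equiv}, hardness results for agnostic learning transfer to imitation. For instance, halfspaces cannot be agnostically learned under the Gaussian in time $\poly(d,1/\eta)$ if learning with errors is subexponentially hard \cite{dkr}. They are therefore not $0$-imitable over the Gaussian. For parities we obtain a stronger quantitative statement.

\begin{corollary}\label{cor:lpn}
Assume LPN with constant noise rate $\rho\in(0,1/2)$, and let $\C$ be the $\pm1$-valued parities on $\{0,1\}^{d+1}$. For every polynomial-time generator $A$ and every polynomial $m$, some distribution $P$ that is $2$-dense in the uniform distribution has
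\[
\err(A,P)+\cp_m(A,P)\ge1-2\rho-o(1).
\]
\end{corollary}

\begin{proof}
Let $P_s$ be as in the guiding example, and obtain $Q_s$ by flipping the last bit. Both are $2$-dense, and the hidden parity has advantage $2(1-2\rho)$ between them.

We claim that $\E_{s,\phi}|\Adv_\phi(P_s,Q_s)|$ is negligible. Otherwise it is at least $1/p$ for a polynomial $p$ and infinitely many $d$, so the absolute advantage is at least $1/(2p)$ with probability at least $1/(2p)$. Given a source of samples, use it and its flipped version to draw $\phi$. Estimate $|\Adv_\phi|$ within $1/(5p)$ with failure probability $2^{-d}$, and accept if the estimate exceeds $1/(4p)$. For a uniform source the true advantage is zero. So this test breaks LPN.

Averaging Corollary~\ref{cor:weak} over $s$ now gives $\E_s[\theta_{P_s}+\theta_{Q_s}]\ge2(1-2\rho)-o(1)$.
\end{proof}

\section{Hidden Likelihoods}\label{sec:hidden}

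A \emph{sampling generator} outputs a model that can be sampled efficiently, but whose probabilities may be hard to compute. Its copy rate is still defined using the true probabilities. Theorem~\ref{thm:transfer} remains valid, although $\phi$ need not be efficient. The two theorems of this section make Theorem~\ref{thm:crypto-informal} precise.

\subsection{Imitation Without Learning or Copying}

Let $M$ be a product of two random $d$-bit primes congruent to $3$ modulo $4$. Let $\mu_M$ be uniform on the elements of $\mathbb{Z}_M^*$ with Jacobi symbol $1$. Let $c_M$ equal $1$ on squares and $-1$ on the other such elements. The quadratic residuosity assumption says that no efficient algorithm, given $M$ and $x\sim\mu_M$, predicts $c_M(x)$ with non-negligible advantage.

\begin{theorem}\label{thm:qr}
Given $M$, an efficient sampling generator imitates $c_M$ with error $0$ and $\cp_m\le2/(m+1)$ on every distribution on the support of $\mu_M$. Under the quadratic residuosity assumption, no efficient algorithm given $M$ PAC learns $c_M$ under $\mu_M$.
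\end{theorem}

\begin{proof}
On one example $x$, return the sampler that outputs $xb^2$ for a uniform $b\in\mathbb{Z}_M^*$. This preserves $c_M$. Its law is uniform on half the support of $\mu_M$, so Lemma~\ref{lem:safe} applies with $\pi_1=\mu_M$ and $K=2$. Labeled examples can be generated from $M$ alone, as $(yb^2,y)$ for a uniform sign $y$. A learner would therefore violate the assumption \cite{gm,kv}.
\end{proof}

The same example shows why Definition~\ref{def:copy} holds the seed fixed. If $b$ is part of the seed, the model is a point mass with known likelihoods, and on $\mu_M$ almost every output is a copy.

\subsection{Such Examples Yield Public-Key Encryption}

A \emph{hard pair with gap $\alpha$} consists of an efficiently samplable key $\kappa$, distributions $P_\kappa,Q_\kappa$, and a test $c_\kappa$. The distributions and the test are efficient given $\kappa$. We require $\Adv_{c_\kappa}(P_\kappa,Q_\kappa)\ge2\alpha$. Writing $U_\kappa=(P_\kappa+Q_\kappa)/2$, we also require that $(P_\kappa^N,Q_\kappa^N)$ and $(U_\kappa^N,U_\kappa^N)$ be computationally indistinguishable without $\kappa$, for every polynomial $N$ in the security parameter $d$. LPN gives a hard pair with gap $1-2\rho$.

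We use the following theorem of Holenstein and Renner \cite{hr}. Suppose that a public-key encryption scheme decrypts a random bit correctly with probability at least $(1+a)/2$, while every efficient adversary guesses the bit with probability at most $(1+b)/2$ for all large $d$. If $a,b>0$ are constants with $a^2>b$, then semantically secure public-key encryption exists.

\begin{theorem}\label{thm:pke}
Let $\alpha>\eps\ge0$ and $0\le\beta<(\alpha-\eps)^2$ be constants, and fix a hard pair with gap $\alpha$. Suppose that there are a polynomial-time sampling generator and a polynomial $m$ such that, for every $\kappa$, the generator imitates $c_\kappa$ with error at most $\eps$ on $P_\kappa$ and $Q_\kappa$, and has $\cp_m\le\beta$ on $U_\kappa$. Then semantically secure public-key encryption exists.
\end{theorem}

\begin{proof}
Let $N=(dmn)^2$. The secret key is $\kappa$. The public key consists of lists $L_{+1}\sim P_\kappa^N$ and $L_{-1}\sim Q_\kappa^N$. To encrypt $y\in\{\pm1\}$, train the generator on $n$ entries of $L_y$ drawn with replacement, and send one sample $v$ of the model. To decrypt, output a random sign with mean $c_\kappa(v)$.

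\emph{Correctness.} Over the choice of the public key, the training set is within $n^2/N$ of an i.i.d.\ sample in total variation. So a random bit is decrypted correctly with probability at least $(1+\alpha-\eps-o(1))/2$.

\emph{Secrecy.} Encryption does not use $\kappa$. We may therefore draw both lists from $U_\kappa^N$, changing an efficient adversary's success probability negligibly. Let $\hat P$ and $\hat Q$ be the empirical distributions of these lists. The two ciphertext laws are $G_{\hat P}$ and $G_{\hat Q}$, and we bound their distance by Theorem~\ref{thm:transfer}.

The copying experiment reads $n+m$ entries of a list. So each of the two copy rates has expectation at most $\beta+(n+m)^2/N$. A feature $\phi$ is determined by independent coins and fewer than $n+2m$ list entries. Conditioned on $\kappa$, those coins and those entries, all other entries are i.i.d.\ from $U_\kappa$. Since $0\le\phi\le1$,
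\[
\E|\Adv_\phi(\hat P,\hat Q)|\le\frac{n+2m}{N}+\frac1{\sqrt N}=O\Bigl(\frac1{dmn}\Bigr).
\]
Hence $\E\|G_{\hat P}-G_{\hat Q}\|_1\le2\beta+o(1)$. In this experiment, even an unbounded adversary guesses $y$ with probability at most $(1+\beta+o(1))/2$.

Choose positive constants $a<\alpha-\eps$ and $b>\beta$ with $a^2>b$, and apply the theorem of Holenstein and Renner.
\end{proof}

With computable likelihoods, Corollary~\ref{cor:weak} rules out any constant copy rate below $\alpha-\eps$ on a hard pair. We leave open whether sampling generators with $(\alpha-\eps)^2\le\beta<\alpha-\eps$ also yield public-key encryption.

\end{document}
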